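# Hölder error bounds for affine variational inequalities with second-order cone constraints: the role of negative eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable affine variational inequalities with $p$ second-order cone constraints and any number of linear constraints. On bounded sets, the projection residual gives a Hölder error bound whose exponent $1/N$ depends only on the cone dimensions and on the number $\nu$ of negative eigenvalues of the symmetric part of the matrix. No rank condition or constraint qualification is needed. For $p\ge2$ cones of dimension $m+1\ge3$, one can take $N=100^pm^p\min\{m,(\nu+2p)/(p-1)\}^{p-1}$. For every $\nu\ge1$ and all cone dimensions at least three, our value of $N$ is optimal in the worst case up to a factor $C^p$, where $C$ is an absolute constant.

*Keywords:* Hölder error bound; variational inequality; second-order cone; negative eigenvalues; mixed volume

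## 1. Introduction

An error bound converts a computable residual into an estimate of the distance to the solution set, and its exponent governs the convergence rates that can be derived from it. We consider the affine variational inequality (AVI) with second-order cone (SOC) constraints: find $x^*\in X$ such that

$$\langle x-x^*,Mx^*+q\rangle\ge0\quad\forall x\in X,\qquad X=\{x\in P\mid Ax-b\in Q\}.\tag{1}$$

Here $P\subset\mathbb R^n$ is a polyhedron, $Q=\prod_{i=1}^pQ_{m_i+1}$, and $Q_{m+1}=\{(v_0,\bar v)\in\mathbb R\times\mathbb R^m\mid\|\bar v\|\le v_0\}$. Cones of dimension at most two can be absorbed into $P$, so we assume $p\ge1$ and $2\le m_1\le\dots\le m_p$. Let $X^*$ be the solution set and $[\,\cdot\,]_X$ the projection onto $X$. We ask for the smallest $N$ such that, on each bounded set and for some $c>0$,

$$\mathbf d(x,X^*)\le c\,r(x)^{1/N},\qquad r(x)=\|x-[x-Mx-q]_X\|.\tag{2}$$

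For polyhedral $X$, Luo and Tseng (1992) [19] obtained $N=1$. Guo, Zhang and Ren (2017) [8] showed that this fails for SOC constraints, and gave a sufficient condition for a Lipschitz bound; see also Ye and Zhou [23]. For $P=\mathbb R^n$ and $A$ of full row rank, they also proved a local Hölder bound with an exponent controlled by the problem dimensions.

That Hölder bound rests on estimates for general polynomial systems. For a quadratic system in $a$ variables, the estimate of Li, Mordukhovich and Pham (2015) [14] gives a value of $N$ that is at least $6^{a-1}$. Basu and Mohammad-Nezhad [3] removed the dependence on the number of constraints, but their bounds are still at least exponential in $a$. Dimension-free exponents are known for SOC feasibility problems [17,18] and for trust region subproblems [11].

In this paper we determine the worst-case value of $N$, up to a constant factor per cone, in terms of the cone dimensions and of how far a nonmonotone $M$ is from being monotone. Let $\nu(M)$ be the number of negative eigenvalues of $M+M^T$. For an integer $\nu\ge0$, put

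$$\kappa=\sup\Big\{k>0\ \Big|\ \sum_{i<p}\min\{m_i,k\}\le\nu+2p\Big\}\in(0,\infty],\qquad\kappa_i=\min\{m_i,\kappa\},$$

$$\Phi=m_1\cdots m_p\;\kappa_1\cdots\kappa_{p-1}.\tag{3}$$

We prove that (2) holds with $N=100^p\Phi$ whenever $X^*\ne\emptyset$ and $\nu(M)\le\nu$ (Theorem 4.4). The matrix $A$ is arbitrary, solutions need not be isolated, and $N$ depends on neither $n$ nor $P$. For $\nu\ge1$, we construct problems that require $N\ge1600^{-p}\Phi$ (Theorem 4.5). In particular, for fixed $p$ and $1\le\nu\le n$, the worst-case value of $N$ in $\mathbb R^n$ has order $n^p\nu^{p-1}$ as $n\to\infty$.

Several ingredients come from earlier work. That a few quadratic constraints lead to bounds polynomial in the dimension is known for Betti numbers [2], algorithms [7] and algebraic degrees [21]. Łojasiewicz exponents are read off a normalized blow-up in [13], and degree estimates for its exceptional divisors appear in [6,10]. Polar curves are used for isolated real zeros in [9,12]. The passage from slopes to error bounds is standard [1], and Lemma 4.3 uses Minty's change of variables [20]. Our examples imitate the familiar chains of power equations [12]. The new point in the upper bound is that $\nu(M)$ controls how many optimality equations can be imposed exactly, which lowers the relevant root count.

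Section 2 presents the two examples behind the lower bound. Section 3 reduces error bounds for relaxed polynomial systems to a root count. Section 4 proves the results for Problem (1), and Section 5 concludes.

## 2. Two examples with small Hölder exponents

For $v=(v_0,\bar v)$, write $\hat v=(v_0,-\bar v)$. Both examples have the form

$$x=(\gamma,s),\qquad X=\mathbb R^{n_0}\times Q,\qquad Mx+q=\big(h(s),\lambda(\gamma,s)\big),$$

where $h$ and $\lambda$ are affine and $\lambda(0,\cdot)$ is monotone. Thus $A=[0\ \ I]$ has full row rank. Also $\nu(M)\le n_0$, because $x^TMx\ge0$ when $\gamma=0$.

A point is a solution if and only if $h(s)=0$ and $Q\ni s\perp\lambda\in Q$. Whenever the latter condition holds, $r(x)=\|h(s)\|$. If all blocks $s_i,\lambda_i$ are nonzero, that condition is equivalent to

$$s_{i0}=\|\bar s_i\|,\qquad\lambda_i=\vartheta_i\hat s_i,\qquad\vartheta_i>0\qquad(i=1,\dots,p).\tag{4}$$

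We write $f\asymp g$ if each of $|f|,|g|$ is locally bounded by a multiple of the other.

**Example 2.1.** Let $n_0=1$. Expand $\varepsilon(\tau-\frac12)^{m_i}$ in powers of $\tau$ and replace $\tau^j$ by $s_{ij}$ for $j\ge1$. Call the resulting affine function $\pi_i$, and set $\pi_0=\gamma$. Define

$$\lambda_{i0}=s_{i0}+\pi_{i-1},\quad\lambda_{i1}=s_{i1}-1,\quad\lambda_{ij}=s_{ij}-s_{i,j-1}\ \ (j\ge2),\quad h=\pi_p.$$

The map $\lambda(0,\cdot)$ is strongly monotone for $\varepsilon=0$, hence also for a small fixed $\varepsilon>0$. Condition (4) says that

$$s_{ij}=(1+\vartheta_i)^{-j}\ \ (j\ge1),\qquad s_{i0}=\|\bar s_i\|,\qquad\pi_{i-1}=(\vartheta_i-1)s_{i0}.$$

It then gives $\pi_i=\varepsilon\big((1+\vartheta_i)^{-1}-\frac12\big)^{m_i}$.

By the inverse function theorem, each small $\gamma$ successively determines $\vartheta_1,\dots,\vartheta_p$ near $1$, and $\pi_i\asymp\pi_{i-1}^{m_i}$. We obtain a curve $x(\gamma)$ that contains all complementary points near $x(0)$, with $r(x(\gamma))\asymp\gamma^{m_1\cdots m_p}$. Hence $x(0)$ is an isolated solution, and (2) near $x(0)$ requires

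$$N\ge m_1\cdots m_p.$$

With more negative eigenvalues, the quadratic equations in (4) supply further factors.

**Example 2.2.** Let $p\ge2$. Take integers $d_1,\dots,d_p\ge1$ and $k_1,\dots,k_{p-1}\ge2$, put $k_0=k_p=0$, and suppose that

$$m_i\ge12d_i+k_i+k_{i-1}+4\qquad(i=1,\dots,p).\tag{5}$$

We construct a problem with $n_0=2\sum_ik_i+5p-2$ and an isolated solution near which (2) requires

$$N\ge\prod_{i\le p}(2d_i)\prod_{i<p}k_i.\tag{6}$$

*Chains.* A chain of length $l\ge0$ is a group of $2l+1$ coordinates of some $\bar s_i$, written as $\zeta=(\zeta_0,\dots,\zeta_l)\in\mathbb R\times\mathbb C^l$. It has its own free variable $\gamma_\zeta$, and the corresponding components of $\lambda_i$ are

$$\varrho\zeta_j+\mathrm i\sum_{k=1}^j(\zeta_k+\zeta_{k-1})-\gamma_\zeta\qquad(j=0,\dots,l).$$

We fix $\varrho>0$ so large that these maps are monotone in $\zeta$ for all chains used. On a chain, the equation $\lambda_i=\vartheta_i\hat s_i$ is equivalent to

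$$\gamma_\zeta=(\vartheta_i+\varrho)\zeta_0,\qquad\zeta_j=\omega(\vartheta_i)^j\zeta_0,\qquad\omega(\vartheta)=\frac{\vartheta+\varrho-\mathrm i}{\vartheta+\varrho+\mathrm i},\tag{7}$$

as one sees by subtracting consecutive components. In particular, $\|\zeta\|^2=(l+1)\zeta_0^2$.

Write $\omega(\vartheta_i)=\omega(1)e^{\mathrm i\varphi_i}$. Then $\varphi_i$ is a local coordinate vanishing at $\vartheta_i=1$. For each real trigonometric polynomial $U$ of degree at most $l$, there is a real linear function $\zeta[U]$ of $\zeta$ that equals $\zeta_0U(\varphi_i)$ under (7).

*The problem.* Divide $\bar s_i$ into the following groups:

- a chain $\alpha^i$ of length $4d_i$ and a chain $e_i$ of length zero;
- if $i<p$, a chain $\beta^i$ of length $2d_i$ and chains $y^+_{ij}$, $0\le j<k_i$, of length zero;
- if $i>1$, chains $y^-_{i-1,j}$, $0\le j\le k_{i-1}$, of length zero.

There is room by (5). On unused coordinates put $\lambda_{ij}=s_{ij}$, so that (4) makes them zero. Let each $\lambda_{i0}$ be a further free variable. This gives the stated $n_0$, and $\lambda(0,\cdot)$ is monotone.

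Put $U_i(\varphi)=1+(1-\cos\varphi)^{d_i}$. Define linear functions of $s$ by $u_i=\alpha^i[U_i]$ and, for $i<p$, by

$$w_i=\beta^i_0,\qquad z_{i0}=u_i,\qquad z_{i,j+1}=y^+_{ij}-z_{ij}\quad(0\le j<k_i).$$

The system $h(s)=0$ consists of the equations

$$\alpha^i_0=1,\quad s_{i0}-e_i=1,\quad s_{i0}+e_i=4d_i+1+\mathbf 1_{i<p}+\mathbf 1_{i>1}\,\alpha^{i-1}[U_{i-1}^4]\tag{8}$$

for $i\le p$, the equations

$$y^-_{ij}=z_{ij}-z_{i,j+1}\ \ (j<k_i),\quad y^-_{ik_i}=\beta^i[U_i^2],\quad z_{ik_i}=\beta^i[U_i],\quad\alpha^{i+1}[\sin]=w_i\tag{9}$$

for $i<p$, and the final equation $u_p-1=0$. These are $\sum_ik_i+6p-2\le n_0$ equations. The remaining components of $h$ are zero.

*The residual.* Consider the points satisfying (4), (8) and (9) with all $\vartheta_i$ near $1$. For $i<p$, put

$$f_i=\|y_i^+\|^2+w_i^2-1,\qquad g_i=\|y_i^-\|^2-u_i^4,$$

and let $f_p=g_0=0$. Given the other equations, $s_{i0}=\|\bar s_i\|$ is equivalent to $f_i+g_{i-1}=0$. Telescoping gives

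$$\sum_{j<k_i}y^+_{ij}y^-_{ij}=z_{i0}^2-z_{ik_i}^2=u_i^2(1-w_i^2).\tag{10}$$

Since $y^-_{ik_i}=u_i^2w_i$, it follows that

$$f_i+u_i^{-4}g_i=\sum_{j<k_i}\big(y^+_{ij}-u_i^{-2}y^-_{ij}\big)^2.\tag{11}$$

With the positive weights $W_1=1$ and $W_{i+1}=u_i^{-4}W_i$, we have

$$0=\sum_{i\le p}W_i(f_i+g_{i-1})=\sum_{i<p}W_i(f_i+u_i^{-4}g_i).$$

So all squares in (11) vanish, which means that

$$z_{ij}=u_i\tau_i^{\,j},\qquad w_i=\tau_i^{k_i},\qquad\text{where }\tau_i=\frac{1-u_i^2}{1+u_i^2}.\tag{12}$$

Conversely, (12) gives $f_i=0$ by (10), and then $g_i=0$ by (11).

The points under consideration therefore form a continuous curve $x(\varphi_1)$, determined by $u_i=U_i(\varphi_i)$ and $\sin\varphi_{i+1}=\tau_i^{k_i}$. Along it, $\varphi_{i+1}\asymp\varphi_i^{2d_ik_i}$ and $r=|u_p-1|\asymp\varphi_p^{2d_p}$. All blocks $s_i,\lambda_i$ are nonzero at $x(0)$, so every solution near $x(0)$ lies on the curve. Thus $x(0)$ is an isolated solution. Finally, $\alpha^1[\sin]=\sin\varphi_1$ shows that $\|x(\varphi_1)-x(0)\|$ is at least a positive multiple of $|\varphi_1|$. This proves (6).

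## 3. A local error bound for relaxed polynomial systems

### 3.1. Preliminary

Let $f_j$, $j\in\mathcal E\cup\mathcal I$, be finitely many real polynomials on $\mathbb R^a$. Given integers $e_j\ge1$ and numbers $c_j>0$, define for $t\ge0$

$$Z_t=\{z\in\mathbb R^a\mid f_j(z)=c_jt^{e_j}\ (j\in\mathcal E),\ \ f_j(z)\le c_jt^{e_j}\ (j\in\mathcal I)\}.$$

Call $c=(c_j)$ *regular* if, for every index set $J$, the vectors $(\nabla f_j(z),-c_je_jt^{e_j-1})$, $j\in J$, are linearly independent at all complex solutions of $f_j(z)=c_jt^{e_j}$, $j\in J$, with $t\ne0$. By the algebraic Sard theorem, the critical values of $(z,t)\mapsto(f_j(z)/t^{e_j})_{j\in J}$ lie in a proper algebraic subset of $\mathbb C^J$. Hence regular vectors are dense in the positive orthant.

An *active set* is a nonempty set of the form $J=\{j\mid f_j(z)=c_jt^{e_j}\}$ with $t>0$ and $z\in Z_t$. For $j^*\in J$, a *polar system* of $(J,j^*)$ is a square system

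$$\begin{aligned}&f_j(z)=\beta_j\quad(j\in J),&&z_l=\beta'_l\quad(l\in L_1),\\&\sum_{j\in J}\alpha_j\frac{\partial f_j}{\partial z_l}(z)=\beta''_l\psi\quad(l\in L_2),\qquad&&\alpha_{j^*}=1\end{aligned}\tag{13}$$

in the unknowns $(z,\alpha,\psi)\in\mathbb C^a\times\mathbb C^J\times\mathbb C$. Here $\beta,\beta',\beta''$ are complex constants, and $L_1,L_2\subset\{1,\dots,a\}$ satisfy $|L_1|+|L_2|=a$. These two sets may overlap.

### 3.2. A local error bound

For an active set $J$, put $\xi=\sum_{j\in J}\alpha_j\nabla f_j(z)$ and

$$\Lambda_J=\Big\{(z,t,\alpha)\in\mathbb C^a\times\mathbb C^*\times\mathbb C^J\ \Big|\ f_j(z)=c_jt^{e_j}\ (j\in J),\ \ \sum_{j\in J}\alpha_jc_je_jt^{e_j-1}=1\Big\}.$$

**Lemma 3.1.** *Let $c$ be regular and let $D\ge1$ be an integer. Suppose that every polar system of $(J,j^*)$ has at most $D$ isolated solutions. Then for every $R_0>0$ there are $C,t_1>0$ such that*

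$$|t|^{1-1/D}\le C\|\xi\|\quad\text{on }\Lambda_J\cap\{\|z\|\le R_0,\ |t|\le t_1\}.$$

**Proof.** By regularity, $\Lambda_J$ is smooth of pure dimension $a$, and the map $(z,t,\alpha)\mapsto(z,t,\xi)$ is injective on it. For fixed $(z,t)$, the vector $\alpha$ ranges over a hyperplane on which $\alpha_{j^*}\not\equiv0$. So $\alpha_{j^*}$ vanishes identically on no component. Differentiating the defining equations gives

$$dt=\sum_l\xi_l\,dz_l\quad\text{on }\Lambda_J.\tag{14}$$

Components on which $t$ is constant are excluded by taking $t_1$ small. Fix one of the other components. By (14), $\xi\not\equiv0$ on it. Let $Y$ be the closure of its image in $(z,t,\xi)$-space. Let $\tilde Y$ be the normalization of the closure of the graph of $[\xi_1:\dots:\xi_a]$ in $Y\times\mathbb P^{a-1}$. Then $\tilde Y\to Y$ is proper, and $\tilde Y$ is birational to the chosen component.

The variety $\tilde Y$ is covered by the open sets $O_l$ where the $l$-th homogeneous coordinate is nonzero. On $O_l$, all ratios $\xi_k/\xi_l$ are regular, so the set $\{\xi=0\}$ is defined there by $\xi_l$ alone. This set is therefore a finite union of prime divisors. By (14), $t$ is constant on each of them. Choose $t_1$ below the moduli of all nonzero constants that occur.

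Let $E$ be one of these divisors with $t|_E=0$, and let $v=\operatorname{ord}_Et$. We claim that $v\le D$.

Since $t$ and $\xi$ vanish on $E$, the map $(z,[\xi]):E\to\mathbb C^a\times\mathbb P^{a-1}$ is finite. Choose $l_0$ with $E\cap O_{l_0}\ne\emptyset$. At a general point of $E$, both $\tilde Y$ and $E$ are smooth, and some $a-1$ of the functions $z_l$ and $\xi_l/\xi_{l_0}$ are local coordinates on $E$. Denote them by $\phi$. Near this point, $t=\sigma^v$ for a holomorphic local equation $\sigma$ of $E$, and $(\phi,\sigma)$ are local coordinates on $\tilde Y$.

For a general nearby value $(\phi^0,\sigma^0)$, consider the $v$ points with $\phi=\phi^0$ and $t=(\sigma^0)^v$. All of them lie in the dense Zariski open set that is identified with an open part of $\Lambda_J$ and on which $\alpha_{j^*}\xi_{l_0}\ne0$. They are isolated solutions of these equations on $\Lambda_J$. Put $\psi=\xi_{l_0}$ and divide $(\alpha,\psi)$ by $\alpha_{j^*}$. This change of normalization is invertible near the points. It produces $v$ distinct isolated solutions of a single system (13), with $l_0\in L_2$ and $\beta''_{l_0}=1$. The claim follows.

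In the same coordinates, (14) gives $v\sigma^{v-1}=\sum_l\xi_l\,\partial z_l/\partial\sigma$. Consequently,

$$D\min_l\operatorname{ord}_E\xi_l\le D(v-1)\le(D-1)v.$$

Remove the fibres of $t$ over the nonzero constants found above. On the remaining part of $O_l$, the function $t^{D-1}/\xi_l^D$ has no polar divisor, so it is regular by normality. The set $\{\|z\|\le R_0,\ |t|\le t_1,\ \|\xi\|\le1\}$ has compact preimage in $\tilde Y$. Hence $|t|^{D-1}\le C^D\|\xi\|^D$ there, for some $C$. The case $\|\xi\|>1$ is trivial. ∎

**Theorem 3.2.** *Let $c$ be regular and let $D\ge1$ be an integer. Suppose that each active set $J$ contains an index $j^*$ such that every polar system of $(J,j^*)$ has at most $D$ isolated solutions. Then for every $R_0>0$ there are $C',t_2>0$ with the following property. If $0<t^0\le t_2$, $z^0\in Z_{t^0}$ and $\|z^0\|\le R_0$, then some $z\in Z_0$ satisfies $\|z-z^0\|\le C'(t^0)^{1/D}$.*

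**Proof.** Take $C,t_1$ from Lemma 3.1 for the radius $R_0+1$ and all active sets. Put $\delta=1/(2CD)$ and $t_2=\min\{t_1,\delta^D\}$. The coercive function $t^{1/D}+\delta\|z-z^0\|$ has a minimizer $(z,t)$ on the closed set $\{(z,t)\mid t\ge0,\ z\in Z_t\}$. Comparison with $(z^0,t^0)$ gives

$$t\le t^0,\qquad\|z-z^0\|\le\delta^{-1}(t^0)^{1/D}\le1.$$

Suppose $t>0$. The gradients of the active constraints are linearly independent, so the multiplier rule [5, Theorem 6.1.1] gives $\alpha'$ with

$$\sum_{j\in J}\alpha'_jc_je_jt^{e_j-1}=\frac1Dt^{1/D-1},\qquad\Big\|\sum_{j\in J}\alpha'_j\nabla f_j(z)\Big\|\le\delta.$$

In particular $J\ne\emptyset$. Rescaling $\alpha'$ yields a point of $\Lambda_J$ with $\|\xi\|\le t^{1-1/D}/(2C)$, contrary to Lemma 3.1. Hence $t=0$. ∎

## 4. A local Hölder error bound for AVIs with SOC constraints

### 4.1. Preliminary

For $p\ge2$, the numbers in (3) satisfy

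$$\sum_{i<p}\kappa_i\le\nu+2p\le(p-1)\kappa,\qquad\kappa_i\ge2.\tag{15}$$

We count roots with the following result of Bernstein [4] and Li and Wang [16]. The mixed volume $\operatorname{MV}$ is normalized to equal $1$ on copies of the standard simplex.

**Theorem 4.1.** *Let $K_1,\dots,K_d\subset\mathbb R^d_+$ be lattice polytopes containing the origin. A system of $d$ polynomials with exponents in $K_1,\dots,K_d$, respectively, has at most $\operatorname{MV}(K_1,\dots,K_d)$ isolated zeros in $\mathbb C^d$. Equality holds for generic coefficients.*

Recall that $\operatorname{MV}$ is multilinear with respect to Minkowski sums. If one argument is a unit coordinate segment, it equals the mixed volume of the projections of the other arguments along that segment.

Next we arrange for multipliers to exist. Take $x^\circ$ in the relative interior of $X$. If $A_ix^\circ-b_i$ lies on the boundary of $Q_{m_i+1}$, then $A_iX-b_i$ lies in a proper face of that cone, which is a ray or $\{0\}$. Replace the cone by this face and move the constraint into $P$. This changes neither $X$ nor $r$.

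Let $I\subset\{1,\dots,p\}$ index the remaining cones. Until the end of Section 4.2, the symbols $A,b,Q$ refer to these cones, while $p$ and $\Phi$ keep their original values. We now have $x^\circ\in P$ and $Ax^\circ-b\in\operatorname{int}Q$.

For a face $F$ of $P$, let $C_F$ be the negative of the normal cone to $P$ at relative interior points of $F$. It is polyhedral and orthogonal to $F-F$, and $-C_F\subset N_P(x)$ for all $x\in F$.

**Lemma 4.2.** *Let $x^0$ range over a bounded set. Put $x=[x^0-Mx^0-q]_X$ and $s=Ax-b$. There are a face $F\ni x$ of $P$ and uniformly bounded vectors $\lambda\in Q$ and $\eta\in C_F$ such that*

$$\langle s,\lambda\rangle=0,\qquad\|Mx+q-A^T\lambda-\eta\|\le(1+\|M\|)\,r(x^0).$$

**Proof.** The vector $v=Mx^0+q+x-x^0$ is bounded and belongs to $-N_X(x)$. Since $x^\circ$ is a Slater point, the sum and chain rules for normal cones [22, Section 23] give $v=A^T\lambda+\eta$, with $\lambda\in Q$, $\lambda\perp s$ and $-\eta\in N_P(x)$. Then

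$$\langle\lambda,Ax^\circ-b\rangle\le\langle v,x^\circ-x\rangle,$$

which bounds $\lambda$, and hence $\eta$. The residual estimate follows from $\|x-x^0\|=r(x^0)$. ∎

The number $\nu$ enters through the next lemma.

**Lemma 4.3.** *Let $B\subset I$ and $\mathbb E=\prod_{i\in B}\mathbb R^{m_i+1}$. Let $L\subset\mathbb E\times\mathbb E$ be a subspace on which the quadratic form $\langle s,\lambda\rangle$ has at most $\nu$ negative eigenvalues. Then there are a subspace $V\subset\{d\in\mathbb E\mid d_{i0}=0,\ i\in B\}$ with*

$$\dim V\ge\dim\mathbb E-\nu-|B|$$

*and a linear map $R:\mathbb E\times\mathbb E\to V$ vanishing on $L$, with the following property. If $\delta>0$ and $\theta\in[\delta,1-\delta]^B$, then*

$$d\mapsto R\big(((1-\theta_i)d_i)_{i\in B},\ (-\theta_id_i)_{i\in B}\big)$$

*is an automorphism of $V$ whose inverse has norm at most $1/(2\delta)$.*

**Proof.** Write $L=L_+\oplus L_-$, where the form is nonnegative on $L_+$ and $\dim L_-\le\nu$. On $L_+$ we have $\|s-\lambda\|\le\|s+\lambda\|$. So there is a linear map $U$ on $\mathbb E$, with $\|U\|\le1$, such that

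$$R'(s,\lambda)=s-\lambda-U(s+\lambda)$$

vanishes on $L_+$. Let $V$ consist of the vectors $d\perp R'(L_-)$ with all $d_{i0}=0$. Let $\Pi$ be the orthogonal projector onto $V$, and put $R=\Pi R'$. The map in the statement is $d\mapsto d-\Pi U\Theta d$, where $\Theta$ multiplies block $i$ by $1-2\theta_i$. Since $\|\Theta\|\le1-2\delta$, the assertion follows. ∎

### 4.2. The error bound

**Theorem 4.4.** *Suppose that $X^*\ne\emptyset$ and $\nu(M)\le\nu$. Then for every bounded set $\mathcal B\subset\mathbb R^n$ there is $c>0$ such that*

$$\mathbf d(x,X^*)\le c\,r(x)^{1/N}\quad\forall x\in\mathcal B,\qquad N=100^p\Phi.$$

**Proof.** Both $r$ and $\mathbf d(\cdot,X^*)$ are bounded on $\mathcal B$. It therefore suffices to treat points $x^0\in\mathcal B$ with $r(x^0)$ positive and small. Put $t=r(x^0)^{1/(p+1)}<1$, and take $x,s,\lambda,\eta,F$ from Lemma 4.2. Constants in $O(\cdot)$ are independent of $x^0$.

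*Step 1: a polynomial system.* At least one of the $p+1$ intervals $(t^{k+1},t^k]$, $k=0,\dots,p$, contains none of the numbers $\min\{s_{i0},\lambda_{i0}\}$, $i\in I$. Fix such a $k$. Partition $I$ into $B$, $I_s$ and $I_\lambda$ so that

$$\min\{s_{i0},\lambda_{i0}\}>t^k\ \ (i\in B),\qquad s_{i0}\le t^{k+1}\ \ (i\in I_s),\qquad\lambda_{i0}\le t^{k+1}\ \ (i\in I_\lambda).$$

There are finitely many patterns $(F,B,I_s,I_\lambda)$, so we may fix one.

Let $\mathcal A$ be the affine set of all $(x,\eta,s,\lambda)$ satisfying

$$\begin{gathered}x\in\operatorname{aff}F,\quad\eta\perp F-F,\quad s=Ax-b,\quad Mx+q=A^T\lambda+\eta,\\s_i=0\ \ (i\in I_s),\qquad\lambda_i=0\ \ (i\in I_\lambda).\end{gathered}\tag{16}$$

Our point violates these linear equations by $O(t^{k+1})$. If $\mathcal A=\emptyset$, the pattern cannot occur for small $t$. Otherwise the point lies within $O(t^{k+1})$ of $\mathcal A$.

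Every direction $(\Delta x,\Delta\eta,\Delta s,\Delta\lambda)$ of $\mathcal A$ satisfies

$$\langle\Delta s_B,\Delta\lambda_B\rangle=\langle A\Delta x,\Delta\lambda\rangle=\langle\Delta x,M\Delta x\rangle.$$

Let $L$ be the space of the pairs $(\Delta s_B,\Delta\lambda_B)$ obtained in this way. A subspace of $L$ on which the left side is negative definite lifts to a subspace of $\mathbb R^n$, of the same dimension, on which the right side is negative definite. So Lemma 4.3 applies and provides $V$ and $R$. On $\mathcal A$, the function $R(s_B,\lambda_B)$ has a constant value $\bar R$.

Put $g(v)=\|\bar v\|^2-v_0^2$, and use the variables $z=(\theta,x,\eta,s,\lambda)$ with $\theta\in\mathbb R^B$. Let $\mathcal E$ index the $\dim\mathbb E+\dim V$ scalar equations

$$\theta_is_i-(1-\theta_i)\hat\lambda_i=0\quad(i\in B),\tag{17}$$

$$R(s_B,\lambda_B)-\bar R=0.\tag{18}$$

Let $\mathcal I$ index the quadratic inequalities

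$$\pm g(s_i+\hat\lambda_i)\le0\ \ (i\in B),\qquad g(\lambda_i)\le0\ \ (i\in I_s),\qquad g(s_i)\le0\ \ (i\in I_\lambda),\tag{19}$$

together with affine inequalities expressing (16), $x\in F$, $\eta\in C_F$ and $s_{i0},\lambda_{i0}\ge0$ for $i\in I$. Define $Z_t$ as in Section 3, with $e_j=p+1$ on $\mathcal E$ and $e_j=1$ on $\mathcal I$.

The $x$-component of every point of $Z_0$ belongs to $X^*$. Indeed, for $i\in B$ and $v=s_i+\hat\lambda_i$, equation (17) gives $s_i=(1-\theta_i)v$ and $\hat\lambda_i=\theta_iv$. As $g(v)=0$ and $s_{i0},\lambda_{i0}\ge0$, the vectors $s_i,\lambda_i$ lie in the cone and are orthogonal. The other KKT conditions are imposed directly.

*Step 2: moving into $Z_t$.* Suppose that $0<c_j\le1$ for $j\in\mathcal E$. For our point, set $\theta_i=\lambda_{i0}/(s_{i0}+\lambda_{i0})$ for $i\in B$. Then (17) and (19) hold. Moreover, $\min\{\theta_i,1-\theta_i\}$ is at least a fixed positive multiple of $t^k$. We make two corrections, keeping $\theta$ fixed.

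First, adding $(d_i,-\hat d_i)$ to $(s_i,\lambda_i)$ changes the left side of (17) by $d_i$. So a correction of size $O(t^{p+1})$ gives (17) the required right sides $c_jt^{p+1}$.

After this, (18) misses its required right sides by $O(t^{k+1})$. Now add $((1-\theta_i)d_i,-\theta_id_i)$ to $(s_i,\lambda_i)$, with a new vector $d\in V$. Since $\hat d_i=-d_i$, this leaves (17) unchanged. By Lemma 4.3, it removes the error in (18) for some $d$ of norm $O(t^{k+1}/t^k)=O(t)$.

The corrected point $z^0$ is bounded and has the same $x$-component. It violates each inequality by at most $C_1t$, where $C_1$ does not depend on $c$. Fix a regular $c$ with $c_j<1$ on $\mathcal E$ and $c_j>C_1$ on $\mathcal I$. Then $z^0\in Z_t$.

*Step 3: the root count.* Let $J$ be an active set. It contains $\mathcal E$. Since all $c_j$ are positive, it contains at most one inequality (19) for each cone. Denote the multipliers of (17) and (18) by $y$. Denote those of the active inequalities (19) by $\mu_i$ if $i\in B$, and by $\rho_i$ otherwise.

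If some $\mu_i$ is present, let $j^*$ correspond to the one with the largest $i$. Otherwise choose $j^*$ arbitrarily. Substitute $\alpha_{j^*}=1$ in (13). The remaining $\mu_i$ all have $i<p$. Split their indices into a set $S$, where $m_i\le\kappa$, and a set $T$, where $m_i>\kappa$.

Let $w$ collect $x,\eta,s,\lambda,\psi$ and the multipliers of the affine inequalities. We use the following polytopes:

- $H$, the convex hull of the exponents of the monomials $1,w_l$;
- $G$, the convex hull of the exponents of $1,w_l,y_l,\mu_i,\mu_iw_l$, with $i\in T$;
- the unit coordinate segments $[\theta_i]$, $[\rho_i]$ and, for $i\in S$, $[\mu_i]$.

A segment is omitted if its variable is not an unknown. The equations of (13) have their exponents in the polytopes listed below.

| Equation of (13) | Polytope |
|---|---|
| a component of (17), block $i$ | $H+[\theta_i]$ |
| a component of (18), or an active affine inequality | $H$ |
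| an active inequality (19) | $H+H$ |
| $z_l=\beta'_l$ | $H$, plus $[\theta_i]$ if $z_l=\theta_i$ |
| derivative in $\theta_i$ | $G+H$ |
| derivative in a coordinate of $(s_i,\lambda_i)$, $i\in B$ | $G+[\theta_i]$, plus $[\mu_i]$ if $i\in S$ |
| derivative in a variable of an active inequality (19), $i\notin B$ | $H+[\rho_i]$ |
| any other derivative | $H$ |

Expand the mixed volume by multilinearity. A term vanishes unless it uses each segment exactly once. The segment $[\theta_i]$ occurs in at most $3m_i+4\le5m_i$ equations, $[\rho_i]$ in at most $m_i+1$, and $[\mu_i]$ in at most $2m_i+2\le3\kappa_i$. No cone has both a $\theta_i$ and a $\rho_i$. At most $2p$ equations have the polytope $H+H$ or $G+H$. So the number of nonzero terms is at most

$$4^p\prod_{i=1}^p(5m_i)\prod_{i\in S}(3\kappa_i).\tag{20}$$

After the segments are projected out, each term is a mixed volume of $n_G$ copies of $G$ and some copies of $H$, where $n_G\le2\dim\mathbb E+|B|$. By Theorem 4.1, it is the number of isolated zeros of a generic system with these supports. If $T=\emptyset$, that system is linear and the term is at most $1$.

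If $T\ne\emptyset$, the vector $y$ has $\ell=\dim\mathbb E+\dim V$ entries, and Lemma 4.3 gives

$$n_G-\ell\le\nu+2|B|\le\nu+2p.$$

The entries of $y$ occur only in the $n_G$ equations supported on $G$, and they occur linearly with generic constant coefficients. If $n_G<\ell$, there are no isolated zeros. Otherwise we eliminate $y$. This leaves $n_G-\ell$ equations that are affine in each of $\mu_T$ and $w$, together with affine equations in $w$ alone. By the bihomogeneous Bézout theorem, there are at most $\binom{n_G-\ell}{|T|}$ isolated zeros. By (15),

$$\binom{n_G-\ell}{|T|}\le\frac{((p-1)\kappa)^{|T|}}{|T|!}\le e^{(p-1)/3}\prod_{i\in T}(3\kappa_i).$$

Combine this with (20), and use $|S|+|T|\le p-1$ and $60e^{1/3}<84$. Every polar system of $(J,j^*)$ then has at most

$$D=\lfloor20\cdot84^{p-1}\Phi\rfloor$$

isolated solutions.

*Step 4: conclusion.* Theorem 3.2 gives a point of $Z_0$ within $O(t^{1/D})$ of $z^0$. By Step 1,

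$$\mathbf d(x^0,X^*)\le r(x^0)+O(t^{1/D})=O\big(r(x^0)^{1/((p+1)D)}\big).$$

The sequence $(p+1)(0.84)^{p-1}$ is largest at $p=5$, where it is less than $3$. Hence $(p+1)D\le100^p\Phi$. ∎

**Remark.** Let $\bar m=\sum_i(m_i+1)$. For every $\nu$, we have $100^p\Phi\le\prod_i(100m_i^2)\le8^{\bar m}$. Under the full row rank assumption of [8], the KKT system has $n+\bar m\ge2\bar m$ variables, so the general estimate of [14] gives a value of $N$ that is at least $6^{2\bar m-1}$. Theorem 4.4 improves on this value for all cone dimensions.

### 4.3. Sharpness

**Theorem 4.5.** *Let $p\ge1$, $2\le m_1\le\dots\le m_p$ and $\nu\ge1$. There is a problem (1) with $P=\mathbb R^n$, $n\le\nu+\sum_i(m_i+1)$, $A$ of full row rank and $\nu(M)\le\nu$, which has an isolated solution near which (2) fails for every*

$$N<\max\{m_1\cdots m_p,\ 1600^{-p}\Phi\}.$$

**Proof.** Example 2.1 gives the bound $m_1\cdots m_p$. If at most one $m_i$ is at least $40$, then $\prod_{i<p}\kappa_i\le40^p$. If $p\ge2$ and $\nu\le20p$, then $\prod_{i<p}\kappa_i\le44^p$, by (15) and the inequality of arithmetic and geometric means. In both cases Example 2.1 suffices.

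In the remaining case, $\nu>20p$, $\kappa>22$, and at least two cones have $m_i\ge40$. Apply Example 2.2 to these cones, with

$$d_i=\lfloor m_i/30\rfloor,\qquad k_i=\lfloor\kappa_i/4\rfloor\quad(i<p).$$

The right side of (5) is at most $0.4m_i+0.5m_i+4\le m_i$. By (15), $n_0\le(\nu+2p)/2+5p\le\nu$. On the other cones put $\lambda_i=s_i$, which forces $s_i=0$.

Each cone used has $2d_i\ge m_i/30$ and, if $i<p$, $k_i\ge\kappa_i/5>2$. Each other cone contributes a factor $m_i\kappa_i<1600$ to $\Phi$. So the right side of (6) is at least $1600^{-p}\Phi$. Take whichever of the two examples gives the larger bound. ∎

**Corollary 4.6.** *Fix $p\ge1$. Let $N^*(n,\nu)$ be the infimum of all $N$ for which (2) holds on bounded sets for every solvable problem (1) in $\mathbb R^n$ with $p$ cones of arbitrary dimensions and $\nu(M)\le\nu$. There are constants $c_p,C_p>0$ such that, for $n\ge6p$ and $1\le\nu\le n$,*

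$$c_p\,n^p\nu^{p-1}\le N^*(n,\nu)\le C_p\,n^p\nu^{p-1}.$$

**Proof.** The last $m_i$ coordinates of $A_ix-b_i$ range in a subspace of dimension at most $n+1$. After an orthogonal change of coordinates, we may thus assume $m_i\le n+1$. Since $\kappa_i\le\nu+2p$, Theorem 4.4 gives the upper bound.

For the lower bound, apply Theorem 4.5 with all $m_i=\lfloor n/(2p)\rfloor-1$ and with $\min\{\nu,\lfloor n/2\rfloor\}$ in place of $\nu$. Add unconstrained variables, on which $M$ is the identity, to reach dimension $n$. ∎

**Remark.** Theorem 4.4 also holds for $\nu=0$, but it is not sharp there. For monotone $M$, complementarity in the KKT system reduces to one convex quadratic inequality. The KKT set is then an SOC feasibility set with at most $2p+1$ nonpolyhedral cones, and Lemma 4.2 together with [17,18] gives an exponent depending only on $p$. Example 2.1 shows that a single negative eigenvalue destroys this independence of the dimensions. A comparable jump is known in computational complexity, where one negative eigenvalue makes quadratic programming NP-hard [15].

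## 5. Conclusion

Every solvable AVI with SOC and linear constraints has a Hölder error bound on bounded sets with exponent $1/(100^p\Phi)$, without any assumption on the constraint matrix. For $\nu\ge1$, the worst-case reciprocal exponent lies between $1600^{-p}\Phi$ and $100^p\Phi$. One negative eigenvalue already allows the factor $m_1\cdots m_p$, and further ones account for $\kappa_1\cdots\kappa_{p-1}$. The numbers $100$ and $1600$ have not been optimized, and the proof gives no estimate of the constant $c$ in (2).
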